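# A Short Proof of Model Selection Consistency for Approximate Bayesian Computation with the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with the Wasserstein distance compares models without likelihoods or summary statistics. Grazian (2024) states that its posterior selects the true model asymptotically, provided that the models are separated, empirical distributions converge uniformly, and the prior is positive at the true parameter. This paper gives a short proof and determines what positivity has to mean. If it means positive mass, the theorem follows from a single Markov bound. If it means only a positive density, the statement is false, and we give a counterexample. A brief truncation argument proves consistency for continuous priors whenever the prior mass within half the tolerance of the true distribution is not exponentially small. This condition is sharp up to the factor one half, and regular parametric models need no additional restriction on the tolerance. The original tail assumption is never used.

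**Keywords and phrases:** approximate Bayesian computation, model choice, posterior consistency, Wasserstein distance.

## 1. Introduction

Scientific explanations often take the form of simulators whose likelihoods cannot be evaluated. Approximate Bayesian computation (ABC) ranks such models by the frequency with which their output falls within a tolerance of the observations. A basic requirement is that this ranking identify the data-generating model in large samples.

When closeness is measured through summary statistics, the requirement can fail (Robert et al., 2011), and it holds only for suitable summaries (Marin et al., 2014). Bernton et al. (2019) replaced summaries with the Wasserstein distance between empirical distributions. Grazian (2024, Theorem 3.1) stated a model selection consistency theorem for the resulting algorithm, called ABC-Wass.

The only proof of that theorem known to us is the original one. It argues that the acceptance probability of the true model stays away from zero while those of the other models vanish. The first assertion holds only if the prior gives positive mass to the true distribution itself. Otherwise all acceptance probabilities vanish, and their rates must be compared.

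We give a proof in two short parts. The first uses one Markov bound and settles every case in which the original argument is valid. The second handles continuous priors. These require a quantitative form of prior positivity, because **the theorem is false if the prior is only assumed to have a positive density at the true parameter, or to charge its neighbourhoods**. We disprove that version and show that our replacement condition is essentially the weakest possible.

Section 2 fixes the notation and reviews related arguments. Section 3 states the consistency theorem, its consequences and the counterexample. Section 4 concludes, and the proofs are in Appendices A–C.

## 2. Background

### 2.1. Notation and Setting

Consider finitely many models $M_0,\dots,M_K$ with prior probabilities $\pi(M_k)$. Model $M_k$ consists of a prior $\pi_k$ on $\Theta_k\subseteq\mathbb R^{d_k}$ and a measurable family of laws $P_{k,\theta}$ on $\mathbb R$ with finite $p$-th moments, where $p\ge1$. We call these the *candidate laws*, and those with $k\neq0$ the *incorrect laws*. The data $\mathbf y=(y_1,\dots,y_n)$ are i.i.d. from the candidate law $P_0=P_{0,\theta_0}$.

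The empirical distribution of a sample $\mathbf z$ is denoted by $\hat\mu_{\mathbf z}$. The Wasserstein distance is
$$
\mathcal W_p(P,Q)=\inf\big(\mathbb E|X-X'|^p\big)^{1/p},
$$
where the infimum is over couplings $X\sim P$, $X'\sim Q$. Define
$$
\Delta_n=\sup_{k,\theta}\ \mathbb E_{\mathbf z\sim P_{k,\theta}^{\otimes n}}\,\mathcal W_p(\hat\mu_{\mathbf z},P_{k,\theta}),
\qquad
h(r)=\pi_0\{\theta:\mathcal W_p(P_0,P_{0,\theta})\le r\}.
$$
The supremum runs over all candidate laws, including $P_0$.

We use two standard facts. First, $\mathcal W_1\le\mathcal W_p$, and Wasserstein distances built on any complete separable ground metric satisfy the triangle inequality (Villani, 2009, Chapter 6). Second, suppose that $T$ is a function of $J$ independent variables and that changing any one of them changes $T$ by at most $c$. Then the inequality of McDiarmid (1989) states that
$$
\mathbb P(T\le \mathbb ET-t)\le \exp\{-2t^2/(Jc^2)\},\qquad t>0. \tag{1}
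$$

### 2.2. Approximate Bayesian Computation

ABC-Wass draws $(M_k,\theta)$ from the prior and simulates $\mathbf z\sim P_{k,\theta}^{\otimes n}$ independently of $\mathbf y$. It accepts the draw if $D=\mathcal W_p(\hat\mu_{\mathbf y},\hat\mu_{\mathbf z})$ is at most a tolerance $\varepsilon_n>0$. The posterior model probabilities are
$$
\pi_{\varepsilon_n}(M_k\mid\mathbf y)=\frac{N_k}{\sum_jN_j},
\qquad
N_k=\pi(M_k)\int_{\Theta_k}\mathbb P_{k,\theta}(D\le\varepsilon_n\mid\mathbf y)\,\pi_k(d\theta). \tag{2}
$$
If the denominator vanishes, we adopt the least favourable convention $\pi_{\varepsilon_n}(M_0\mid\mathbf y)=0$. The proof in Grazian (2024) also averages the probability in (2) over $\mathbf y$. Our results hold under either interpretation.

Controlling such a ratio by weighing prior mass against an exponentially small error goes back to Schwartz (1965). In ABC, this strategy appears in Frazier et al. (2018) and Bernton et al. (2019), who assume a polynomial lower bound on prior mass and a deviation inequality for the simulated data. The general theorem of Nguyen (2026) takes an exponential bound on acceptance probabilities as a hypothesis.

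Weed and Bach (2019, Proposition 20) apply (1) to empirical transport costs on bounded spaces. Legramanti et al. (2025) use bounds of the same type for ABC discrepancies defined by bounded function classes, and note that transforming the data makes the ground metric bounded. We borrow these ideas but leave the algorithm unchanged. The added step is inequality (8), which shows that separation in $\mathcal W_p$ survives truncation of the ground metric.

## 3. Consistency of ABC for Model Selection

Theorem 3.1 of Grazian (2024) asserts that $\pi_{\varepsilon_n}(M_0\mid\mathbf y)\to1$ in probability, for tolerances $\varepsilon_n\to0$ with $\varepsilon_n<\delta/2$, under the following assumptions.

- **(A1)** (Identifiability): There is $\delta>0$ such that $\mathcal W_p(P_0,Q)>\delta$ for every incorrect law $Q$.
- **(A2)** (Prior Positivity): $\pi(M_0)>0$ and $\pi_0(\theta_0)>0$.
- **(A3)** (Tail Behavior): For any tolerances tending to zero, the prior-averaged acceptance probability of each incorrect model tends to zero.
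- **(A4)** (Empirical Convergence): Empirical distributions converge almost surely in $\mathcal W_p$ to their population laws, and $\Delta_n=o(\varepsilon_n)$.

Here $\delta$ is the smallest of the original model-specific constants. The original (A3) omits from the average a set of parameters that is empty under (A1).

### 3.1. The Role of the Prior

Assumption (A2) can be read as a statement about mass or about density. The commentary in Grazian (2024) asks only for positive mass on neighbourhoods of $\theta_0$. The proof there then claims that the acceptance probability tends to one throughout a fixed neighbourhood.

However, inequality (5) below shows that this probability tends to one if $P_{0,\theta}=P_0$ and to zero otherwise. By dominated convergence,
$$
\mathbb E N_0\to\pi(M_0)\,h(0).
$$
The original lower bound on $N_0$ is therefore available only when $h(0)>0$. We work with the following much weaker condition.

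- **(A2\*)** (Prior Mass): The numbers $a_n=\pi(M_0)\,h(\varepsilon_n/2)$ are positive, and $\log a_n=o(n)$.

### 3.2. Theoretical Results

**Theorem 3.1** (Consistency of ABC-Wass). *Let $\varepsilon_n\to0$, and assume (A1), (A2\*) and $\Delta_n=o(\varepsilon_n)$. Then*
$$
\pi_{\varepsilon_n}(M_0\mid\mathbf y)\overset{p}{\to}1\quad\text{as } n\to\infty .
$$
*More precisely, fix $m$ with $\Delta_m\le\delta/4$. For all large $n$,*
$$
\mathbb E\big[1-\pi_{\varepsilon_n}(M_0\mid\mathbf y)\big]
\le\frac{4\Delta_n}{\varepsilon_n}+\frac1{a_n}\min\Big\{\frac{4\Delta_n}{\delta},\ e^{-n/(16m^2)}\Big\}. \tag{3}
$$

The proof is in Appendix A. If (A2) refers to mass, then $a_n\ge\pi(M_0)\pi_0(\{\theta_0\})>0$, and part (i) of the proof alone gives the original theorem. Neither (A3), nor almost sure convergence, nor continuity in $\theta$ is used. The proof applies unchanged to data in any complete separable metric space.

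For continuous priors, the conclusion can be checked as follows.

**Corollary 3.2** (Continuous Priors). *Let $\varepsilon_n\to0$, and assume (A1), $\pi(M_0)>0$ and $\Delta_n=o(\varepsilon_n)$. Then $\pi_{\varepsilon_n}(M_0\mid\mathbf y)\to1$ in probability in each of the following cases.*

*(a) There is $C>0$ such that $h(r)\ge\exp(-C/r^2)$ for all small $r>0$.*

*(b) On a ball around $\theta_0$, the prior has a density bounded away from zero and $\mathcal W_p(P_0,P_{0,\theta})\le L\|\theta-\theta_0\|^\alpha$ for some $L,\alpha>0$.*

*(c) We have $h(r)>0$ for all $r>0$, and $\varepsilon_n\ge2r_n$ for a certain sequence $r_n\to0$ depending only on $h$.*

The proof is in Appendix B. Cases (a) and (b) allow every tolerance sequence admitted by the original statement. Case (c) covers any prior that charges all neighbourhoods of $\theta_0$, provided that $\theta\mapsto P_{0,\theta}$ is $\mathcal W_p$-continuous at $\theta_0$, but it requires a slowly decreasing tolerance.

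That requirement cannot be removed. Let $s:[-1,1]\to[-\tfrac12,\tfrac12]$ be continuous and strictly increasing with $s(0)=0$, and let $0<q<\tfrac12$. Consider two models of equal prior probability.

- Under $M_0$, the prior is $\theta\sim U(-1,1)$, and $P_{0,\theta}$ is uniform on the two points $s(\theta)$ and $1+s(\theta)$. The true parameter is $\theta_0=0$.
- Under $M_1$, the observations are Bernoulli$(q)$.

**Theorem 3.3** (Necessity of a Prior Mass Condition). *Let $\varepsilon_n\to0$ and $n^{1/(2p)}\varepsilon_n\to\infty$. These models satisfy (A1)–(A4), with (A2) read as positivity of the density, and $\theta\mapsto P_{0,\theta}$ is injective and $\mathcal W_p$-continuous. Moreover,*
$$
\mathbb E\,\pi_{\varepsilon_n}(M_0\mid\mathbf y)\le(n+1)(2q)^{-n}\,h(\varepsilon_n). \tag{4}
$$
*Consequently, if $\log h(\varepsilon_n)$ is not $o(n)$, consistency fails for some $q$. In particular, for any $b>2p$, the choices*
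$$
s(\theta)=\frac{\operatorname{sign}(\theta)}{2\{\log(e/|\theta|)\}^{1/b}},\qquad \varepsilon_n=\tfrac12n^{-1/b},\qquad q=\tfrac14
$$
*give $\pi_{\varepsilon_n}(M_0\mid\mathbf y)\to0$ in probability.*

The proof is in Appendix C. The theorem shows that (A2\*) is the weakest lower bound on $h$ that guarantees consistency, apart from the factor $1/2$ in the radius. For $p=1$, it also shows that the exponent $2$ in Corollary 3.2(a) cannot be increased. The parametrisation in the example is very irregular at $\theta_0$, as Corollary 3.2(b) forces it to be.

## 4. Conclusion

When the prior gives positive mass to the true distribution, consistency of ABC-Wass follows from one first-moment estimate. Under a continuous prior, the acceptance probability of the true model typically vanishes. Consistency then rests on the fact that incorrect models are accepted with exponentially small probability, which follows from separation and uniform empirical convergence without any exponential moments. The conclusion of Grazian (2024) thus holds for regular parametric models, although it does not hold for every prior with a positive density. Dependent data and misspecified models were not considered here.

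## Appendix A: Proof of Theorem 3.1

*Proof.* Take $n$ large enough that $\varepsilon_n<\delta/2$. Let $\beta_n$ be the supremum of $\mathbb P(D\le\varepsilon_n)$ over incorrect laws, the probability being over both $\mathbf y$ and $\mathbf z$.

**(i) The Markov bound.** Let $\mathbf z$ be drawn from any candidate law $Q$. By the triangle inequality,
$$
|D-\mathcal W_p(P_0,Q)|\le\mathcal W_p(\hat\mu_{\mathbf y},P_0)+\mathcal W_p(\hat\mu_{\mathbf z},Q),
$$
so Markov's inequality gives
$$
\mathbb P\big(|D-\mathcal W_p(P_0,Q)|\ge t\big)\le 2\Delta_n/t,\qquad t>0. \tag{5}
$$

Put $u=1-\pi_{\varepsilon_n}(M_0\mid\mathbf y)$. Let $R$ be the rejection probability, given $\mathbf y$, when $\theta$ is drawn from $\pi_0$ conditioned on $\mathcal W_p(P_0,P_{0,\theta})\le\varepsilon_n/2$. By (2), we have $N_0\ge a_n(1-R)$ and $uN_0\le\sum_{k\ne0}N_k$. Hence
$$
u\le R+u(1-R)\le R+\frac1{a_n}\sum_{k\neq0}N_k. \tag{6}
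$$
Taking expectations, and using (5) with $t=\varepsilon_n/2$ for $R$ and with $t=\delta/2$ for $\beta_n$, we obtain
$$
\mathbb Eu\le\frac{4\Delta_n}{\varepsilon_n}+\frac{\beta_n}{a_n},
\qquad
\beta_n\le\frac{4\Delta_n}{\delta}. \tag{7}
$$
If (2) is averaged over $\mathbf y$, the same lines apply with $R$ averaged too. When $a_n$ is bounded away from zero, (7) gives $\mathbb Eu\to0$, and consistency is proved.

**(ii) Vanishing prior mass.** It remains to show that $\beta_n\le e^{-n/(16m^2)}$ for large $n$. Let $\overline{\mathcal W}$ be the $1$-Wasserstein distance for the ground metric $\rho(x,x')=\min\{|x-x'|,\delta\}$, so that $\overline{\mathcal W}\le\mathcal W_p$.

Fix an incorrect law $Q$, and draw $m$ independent pairs $(x_i,x_i')$ from any coupling of $P_0$ and $Q$. Then
$$
\delta\le\mathcal W_p(P_0,\hat\mu_{\mathbf x})+\sum_{i=1}^m\rho(x_i,x_i')+\mathcal W_p(\hat\mu_{\mathbf x'},Q). \tag{8}
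$$
This is immediate if some $|x_i-x_i'|\ge\delta$. Otherwise the sum is at least $\max_i|x_i-x_i'|\ge\mathcal W_p(\hat\mu_{\mathbf x},\hat\mu_{\mathbf x'})$, and (8) follows from (A1) and the triangle inequality. Taking expectations and then the infimum over couplings gives $\delta\le2\Delta_m+m\overline{\mathcal W}(P_0,Q)$. Since $\Delta_m\le\delta/4$,
$$
\overline{\mathcal W}(P_0,Q)\ge\delta/(2m).
$$

Now let $T=\overline{\mathcal W}(\hat\mu_{\mathbf y},\hat\mu_{\mathbf z})\le D$. By the triangle inequality, for all large $n$, uniformly in $Q$,
$$
\mathbb ET\ge\frac{\delta}{2m}-2\Delta_n\ge\varepsilon_n+\frac{\delta}{4m}.
$$
Changing one of the $2n$ observations changes $T$ by at most $\delta/n$. Therefore (1) yields
$$
\mathbb P(D\le\varepsilon_n)\le\mathbb P\Big(T\le\mathbb ET-\frac{\delta}{4m}\Big)\le e^{-n/(16m^2)}.
$$
Together with (7), this proves (3). Its right-hand side tends to zero because $\Delta_n=o(\varepsilon_n)$ and $\log a_n=o(n)$. ∎

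## Appendix B: Proof of Corollary 3.2

*Proof.* **(a)** Since $h$ is nondecreasing, $a_n>0$. If every candidate law is a point mass, then $\Delta_n=0$ and (7) gives the result.

Otherwise, draw $\mathbf z$ from a nondegenerate candidate law and let $f=\arctan$. Since $f$ is $1$-Lipschitz,
$$
\Delta_n\ge\mathbb E\Big|\frac1n\sum_{i=1}^nf(z_i)-\mathbb Ef(z_1)\Big|.
$$
The variable $f(z_1)$ is bounded and has positive variance, so the central limit theorem gives $\liminf_n\sqrt n\,\Delta_n>0$. Thus $n\varepsilon_n^2\to\infty$, and $-\log h(\varepsilon_n/2)\le4C/\varepsilon_n^2=o(n)$. This is (A2\*).

**(b)** For small $r$, the set defining $h(r)$ contains the ball of radius $(r/L)^{1/\alpha}$ around $\theta_0$. Hence $h(r)\ge c\,r^{d_0/\alpha}$ for some $c>0$, and (a) applies.

**(c)** For $n\ge2$, set $r_n=1/n+\inf\{r>0:h(r)\ge1/n\}$. Positivity of $h$ implies $r_n\to0$, and monotonicity implies $h(\varepsilon_n/2)\ge h(r_n)\ge1/n$. Again (A2\*) holds. ∎

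## Appendix C: Proof of Theorem 3.3

*Proof.* **(i) The assumptions.** The laws in $M_0$ are translates of one another, so $\mathcal W_p(P_{0,\theta},P_{0,\theta'})=|s(\theta)-s(\theta')|$. This gives continuity, injectivity and $h(r)=\pi_0\{|s(\theta)|\le r\}$. The prior density equals $1/2$, which gives (A2).

Two laws on the same pair of points at unit distance, with weights $w$ and $w'$ on the first point, are at distance $|w-w'|^{1/p}$ in $\mathcal W_p$. Hence (A1) holds with $\delta=(1/2-q)/2$. Jensen's inequality and the variance of a sample proportion give $\Delta_n\le(4n)^{-1/(2p)}=o(\varepsilon_n)$.

The strong law of large numbers gives the rest of (A4). It also shows that under $M_1$ we have $D\to(1/2-q)^{1/p}>0$ almost surely, which gives (A3). The requirement $\varepsilon_n<\delta/2$ holds after discarding finitely many $n$.

**(ii) The posterior bound.** The observations lie in $\{0,1\}$. Every point simulated from $P_{0,\theta}$ is at distance $|s(\theta)|$ from that set, so $D\ge|s(\theta)|$. Therefore
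$$
N_0\le h(\varepsilon_n)/2.
$$

Let $S$ be the number of ones in $\mathbf y$, with probability function $g(j)=\binom nj2^{-n}$. A sample from $M_1$ with exactly $S$ ones has $D=0$. Hence
$$
N_1\ge\tfrac12\binom nSq^S(1-q)^{n-S}\ge\tfrac12(2q)^ng(S).
$$
Since $\pi_{\varepsilon_n}(M_0\mid\mathbf y)\le N_0/N_1$ and $\mathbb E[1/g(S)]=n+1$, inequality (4) follows. If (2) is averaged over $\mathbf y$, use $\mathbb Eg(S)=\sum_jg(j)^2\ge1/(n+1)$ instead.

**(iii) Failure of consistency.** If $\log h(\varepsilon_n)$ is not $o(n)$, there is $c>0$ such that $h(\varepsilon_n)\le e^{-2cn}$ along a subsequence. With $q=e^{-c}/2$, the bound (4) is at most $(n+1)e^{-cn}$ along that subsequence, so consistency fails.

For the explicit choice of $s$, we have $h(r)=\exp\{1-(2r)^{-b}\}$ for $0<r\le1/2$, so $h(\varepsilon_n)=e^{1-n}$. The condition $b>2p$ ensures that $n^{1/(2p)}\varepsilon_n\to\infty$. With $q=1/4$, the bound (4) equals $e(n+1)(2/e)^n$, which tends to zero. ∎
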